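# The shifted Steihaug-Toint method can cycle with an exact multiplier and a nearly exact preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The shifted Steihaug-Toint method of Lukšan, Matonoha and Vlček applies preconditioned conjugate gradients, truncated in the Euclidean norm, to a model shifted by a lower estimate of the Lagrange multiplier. It is known to be globally convergent when the preconditioners have bounded condition numbers. We examine what remains true without this bound.

With exact Hessians and the unmodified no-fill incomplete Cholesky preconditioner, the method started with its maximum radius approaches a cycle of nonstationary points of an explicit sextic in three variables. This happens on an open set of starting points and for every lower estimate, including the exact multiplier. The Newton step always lies inside the trust region, and the eigenvalues of the preconditioned Hessians can be arbitrarily close to one. The method also fails on open sets for a coercive polynomial and for a smooth coercive convex function.

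In the other direction, under the usual boundedness assumptions on the function and the models, the method with the Lanczos shift and arbitrary positive definite preconditioners satisfies $\liminf\|g_i\|\le\overline B\,\overline\Delta$. Here $\overline B$ bounds the model Hessians and $\overline\Delta$ bounds the radii. This inequality is sharp. Under the same assumptions the method converges for coercive strictly convex functions, and hence for coercive convex polynomials.

**Keywords:** Unconstrained optimization, trust-region methods, conjugate gradients, incomplete Cholesky factorization, global convergence, counterexamples.

## 1 Introduction

A preconditioner can enter a trust-region method in two ways. It can define the norm of the trust region, or it can serve only to accelerate the inner iteration while the trust region stays Euclidean. The experiments of Lukšan, Matonoha and Vlček [8] favour the second way, combined with a shift of the model Hessian. This paper concerns the limits of the convergence theory for that combination.

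Let $F:\mathcal R^n\to\mathcal R$ be twice continuously differentiable. At a point $x_i$ with gradient $g_i=\nabla F(x_i)\neq0$ and symmetric model Hessian $B_i$, put

$$Q_i(d)=\tfrac12d^TB_id+g_i^Td.$$

A trust-region method computes a step $d_i$ with $\|d_i\|\le\Delta_i$ and the ratio

$$\rho_i=\frac{F(x_i+d_i)-F(x_i)}{Q_i(d_i)}.$$

As in [8], we set $x_{i+1}=x_i+d_i$ if $\rho_i>0$ and $x_{i+1}=x_i$ otherwise. The radii satisfy $0<\Delta_1\le\overline\Delta$ and

$$\begin{aligned}
\rho_i<\underline\rho&\quad\Rightarrow\quad\underline\beta\|d_i\|\le\Delta_{i+1}\le\overline\beta\|d_i\|,\\
\rho_i\ge\underline\rho&\quad\Rightarrow\quad\Delta_i\le\Delta_{i+1}\le\overline\Delta,
\end{aligned}\tag{1}$$

with fixed $0<\underline\beta\le\overline\beta<1$ and $0<\underline\rho<1$. Norms are Euclidean or spectral, and arithmetic is exact. We consider only runs that do not stop at a stationary point, and we drop the index $i$ when discussing one iteration.

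Let $\lambda\ge0$ be the Lagrange multiplier of the problem of minimizing $Q(d)$ subject to $\|d\|\le\Delta$. The method of [8] estimates $\lambda$ by the Lanczos approach of [5] and then uses the truncated conjugate gradient (CG) iteration of Steihaug [13] and Toint [14].

**Algorithm 1.1** *The shifted step of [8].*

**Step 1:** *Form $T=Z^TBZ$, where the columns of $Z$ are the Lanczos basis of $\mathrm{span}\{g,Bg,\dots,B^{k-1}g\}$ and $k\ge1$.*

**Step 2:** *Let $\tilde\lambda$ be the multiplier for minimizing $\frac12\tilde d^TT\tilde d+\|g\|e_1^T\tilde d$ subject to $\|\tilde d\|\le\Delta$.*

**Step 3:** *Run CG on $(B+\tilde\lambda I)d=-g$ from $d=0$ with a preconditioner $C\succ0$. Stop when the piecewise linear path of iterates reaches $\|d\|=\Delta$, or at an iterate whose relative residual meets a tolerance not exceeding a fixed $\overline\omega<1$. A direction of nonpositive curvature is followed forward to the boundary.*

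The theory of this method consists of the following two results, in which $\kappa$ denotes the spectral condition number.

**Theorem 1** ([8], Theorem 3 and Corollary 5) *The shift $\tilde\lambda$ is nondecreasing in $k$ and satisfies $0\le\tilde\lambda\le\lambda$. If $F$ is bounded below and has bounded second derivatives, and if $\|B_i\|$ and $\kappa(C_i)$ are bounded, then $\liminf_{i\to\infty}\|g_i\|=0$.*

The bound on $\kappa(C_i)$ is restrictive, since a good preconditioner for a nearly singular Hessian is itself nearly singular. One would prefer to assume only that $C_i$ approximates $B_i+\tilde\lambda_iI$ well. One might also hope that a more accurate multiplier makes the assumption unnecessary. We show that neither improvement is possible.

Several earlier results are related to this question. Without preconditioning, truncated CG attains half of the optimal decrease of a strictly convex model (Yuan [15]). If the preconditioners define the trust-region norms, the standard theory assumes that these norms are uniformly equivalent [3].

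For line-search Newton methods, failures caused by nearly singular matrices go back to Powell [12] and were analysed by Byrd, Marazzi and Nocedal [2]. The closest examples to ours are due to Mascarenhas [9], [10] and to Jarre and Toint [6]. In [6], the iterates converge to a nonstationary point of a strictly convex function. The idea of letting iterates approach a cycle at a geometric rate is used in [9]. Other pathologies of smooth convex functions are constructed in [1].

In those examples for Newton's method, the Newton direction itself is at fault. In our main examples the Newton step is feasible and would give a substantial model decrease. The failure is caused by the first preconditioned CG step, which leaves the trust region prematurely. This possibility is noted in [8], where it is observed to be usually outweighed by the faster inner convergence. We show that it can recur in every iteration while $\rho_i$ stays close to one.

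All our counterexamples for the shifted method use $B_i=\nabla^2F(x_i)$ and the no-fill incomplete Cholesky preconditioner IC(0) [11]. Thus the Cholesky factor of $C$ is confined to the sparsity pattern of $\nabla^2F$, and $C$ agrees with $B+\tilde\lambda I$ on that pattern. The variables are taken in the given order and no pivot is modified. We call this realization PSST, after the corresponding method in [8].

Section 2 establishes what can be proved for arbitrary preconditioners. Section 3 gives the polynomial examples. Section 4 gives convex examples, which also show that the gradient bound of Section 2 is sharp and that even a complete Cholesky factorization can fail when $k<n$. Section 5 discusses the scope of the results.

## 2 Convergence with arbitrary preconditioners

We need two lemmas that do not involve $\kappa(C)$. The first locates the shift, and its upper bound is already in [8]. The second converts the shift into a decrease of the model. A regularization term is used for a similar purpose in [4]. Throughout this section $\overline B>0$ and $\|B\|\le\overline B$.

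**Lemma 1** *The shift obtained in Step 2 satisfies*

$$\|g\|/\Delta-\overline B\le\tilde\lambda\le\|g\|/\Delta+\overline B.\tag{2}$$

**Proof.** We have $(T+\tilde\lambda I)\tilde d=-\|g\|e_1$, where $\|T\|\le\overline B$ and $\|\tilde d\|\le\Delta$. Hence $\|g\|\le(\overline B+\tilde\lambda)\Delta$. If $\tilde\lambda>0$, then $\|\tilde d\|=\Delta$, and the same equation gives $\tilde\lambda\Delta\le\|g\|+\overline B\Delta$. □

**Lemma 2** *Let $\tilde\lambda\ge0$ satisfy (2), and let $C\succ0$ be arbitrary. The vector returned by Step 3 satisfies*

$$-Q(d)\ge\tfrac12|g^Td|+\tfrac12\tilde\lambda\|d\|^2>0,\qquad\|d\|\ge\frac{(1-\overline\omega)\|g\|}{\overline B+\tilde\lambda}.\tag{3}$$

**Proof.** Put $A=B+\tilde\lambda I$ and write $d=\sum_jt_jp_j$, where the $p_j$ are the CG directions used and $t_j>0$. These directions are $A$-conjugate. If $r_j$ is the residual at the start of step $j$, then

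$$g^Tp_j=r_j^Tp_j=-r_j^TC^{-1}r_j<0.$$

Thus $g^Td<0$. The number $t_jp_j^TAp_j+g^Tp_j$ is zero for a full step. It is nonpositive for a truncated step and for a direction of nonpositive curvature. Consequently

$$d^TAd+g^Td=\sum_jt_j\big(t_jp_j^TAp_j+g^Tp_j\big)\le0.$$

Since $Q(d)=\frac12d^TAd+g^Td-\frac12\tilde\lambda\|d\|^2$, the first assertion follows.

If $\|d\|=\Delta$, the second assertion follows from (2). Otherwise $\|Ad+g\|\le\overline\omega\|g\|$, so that $(\overline B+\tilde\lambda)\|d\|\ge\|Ad\|\ge(1-\overline\omega)\|g\|$. □

We call $F$ coercive if $F(x)\to\infty$ as $\|x\|\to\infty$. The boundedness assumptions of the next theorem hold automatically if $F$ is coercive and $B_i=\nabla^2F(x_i)$.

**Theorem 2** *Let $F$ be bounded below, let $\|\nabla^2F\|\le\overline H$ within distance $\overline\Delta$ of the set $\{x:F(x)\le F(x_1)\}$, and let $\|B_i\|\le\overline B$. Compute the steps by Algorithm 1.1 with arbitrary preconditioners $C_i\succ0$. Then:*

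*(a) $\liminf_{i\to\infty}\|g_i\|\le\overline B\,\overline\Delta$.*

*(b) If the sequence $x_i$ converges, its limit is stationary.*

*(c) If $F$ is coercive and strictly convex, then $x_i$ converges to its minimizer. This applies to every coercive convex real analytic function, and in particular to every coercive convex polynomial.*

**Proof.** Suppose that $\|g_i\|\ge\varepsilon>0$ for all $i$. If $\rho_i<\underline\rho$, then (3) and Taylor's theorem give

$$\tfrac12(1-\underline\rho)\tilde\lambda_i\|d_i\|^2\le F(x_i+d_i)-F(x_i)-Q_i(d_i)\le\tfrac12(\overline H+\overline B)\|d_i\|^2.$$

Thus $\tilde\lambda_i\le\Lambda:=(\overline H+\overline B)/(1-\underline\rho)$ whenever the radius is reduced. By (1) and (3), for all $i$,

$$\Delta_i\ge\underline\Delta:=\min\left(\Delta_1,\frac{\underline\beta(1-\overline\omega)\varepsilon}{\overline B+\Lambda}\right).$$

The upper bound in (2), together with (3), now yields

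$$\|d_i\|\ge\frac{1-\overline\omega}{2\overline B/\varepsilon+1/\underline\Delta}>0\quad\text{for all }i.\tag{4}$$

The set $\mathcal S=\{i:\rho_i\ge\underline\rho\}$ is infinite, since otherwise $\Delta_i\to0$. As $F(x_i)$ is nonincreasing and bounded below, $\sum_{i\in\mathcal S}|Q_i(d_i)|<\infty$. By (3) and (4),

$$\tilde\lambda_i\to0\quad\text{and}\quad g_i^Td_i\to0\qquad(i\in\mathcal S,\ i\to\infty).\tag{5}$$

We have shown that either $\liminf\|g_i\|=0$, or (4) and (5) hold.

(a) In the second case, use (5) and the inequality $\|g_i\|\le(\overline B+\tilde\lambda_i)\overline\Delta$ from (2).

(b) If $x_i$ converges, then $d_i\to0$ along $\mathcal S$, which excludes the second case.

(c) In the second case, choose a subsequence of $\mathcal S$ along which $x_i\to x'$ and $x_{i+1}\to x''$. Then $x'\ne x''$, $F(x')=F(x'')$ and $\nabla F(x')^T(x''-x')=0$. This contradicts strict convexity. Hence the minimizer is a cluster point of the bounded sequence $x_i$. By monotonicity of $F(x_i)$, it is the only one.

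Finally, a convex analytic function that is not strictly convex is affine on a segment, and therefore on a whole line. It cannot be coercive. □

The proof also shows how to obtain global convergence for all preconditioners. It suffices to keep the shift above a multiple of the gradient norm, as in regularized Newton methods [7].

**Corollary 3** *Under the assumptions of Theorem 2, replace $\tilde\lambda_i$ in Step 3 by $\max(\tilde\lambda_i,\vartheta\|g_i\|/\overline\Delta)$, where $0<\vartheta\le1$ is fixed. Then $\liminf_{i\to\infty}\|g_i\|=0$.*

**Proof.** The new shift satisfies (2), so the preceding proof applies to it. If $\|g_i\|\ge\varepsilon$ for all $i$, the new shift is bounded away from zero, contrary to (5). □

Parts (b) and (c) of Theorem 2 are false for the unshifted method. Take $F(w,u)=\frac12(w+1)^2+u^4$ at the origin, where $g=e_1$ and $B=\mathrm{diag}(1,0)$. Given $\Delta$, choose $d=(-\delta,\sqrt{\Delta^2-\delta^2})$ with $0<\delta<\min(1,\Delta)$ so small that $F(d)>F(0)$. Since $g^Td<0$, some $C\succ0$ satisfies $Cd=-g$. The first CG step is $d/\delta$, which is truncated to $d$ and rejected. With such a preconditioner in each iteration, the unshifted method never leaves the origin.

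## 3 Cycling on polynomials

We prepare the examples with three lemmas. The first describes a premature exit from the trust region, the second gives IC(0) for arrow-shaped matrices, and the third applies these formulas to a family of objective functions. We write

$$z=-C^{-1}g,\qquad t=\Delta/\|z\|,\qquad d^N=-B^{-1}g.$$

If $B\succ0$ and $\|d^N\|<\Delta$, then $\lambda=0$. In that case every shift in $[0,\lambda]$ vanishes. By Theorem 1, this includes the shift of Algorithm 1.1 for every $k$.

**Lemma 3** *Let $\tilde\lambda=0$, $0\prec B\preceq2C$ and $t<1/2$. Then Step 3 returns $d=tz$, and for every vector $e\ne0$,*

$$-Q(d)\ge\frac t2\,\frac{(e^Tg)^2}{e^TCe}.$$

**Proof.** The first CG step size is $z^TCz/z^TBz\ge1/2$, so the step is truncated at $tz$. Moreover,

$$-Q(tz)\ge t(1-t)z^TCz\ge\tfrac12t\,g^TC^{-1}g.$$

The Cauchy-Schwarz inequality completes the proof. □

**Lemma 4** *Let*

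$$B=\begin{pmatrix}\pi&b^T\\b&H\end{pmatrix},\qquad\pi>0,$$

*where the pattern of $H$ consists of full diagonal blocks $H_j$. Partition $b$ into blocks $b_j$ and $g$ into $g^{(0)},g^{(1)},\dots$ accordingly. If all $D_j=H_j-b_jb_j^T/\pi$ are positive definite, then IC(0) of $B$ exists and equals*

$$C=L\,\mathrm{diag}(\pi,D_1,D_2,\dots)\,L^T,\qquad L=\begin{pmatrix}1&0\\b/\pi&I\end{pmatrix}.$$

*The blocks of $z$ are*

$$z^{(j)}=-D_j^{-1}\Big(g^{(j)}-\frac{g^{(0)}}{\pi}b_j\Big)\quad(j\ge1),\qquad z^{(0)}=-\frac1\pi\Big(g^{(0)}+\sum_{j\ge1}b_j^Tz^{(j)}\Big).\tag{6}$$

**Proof.** The displayed matrix $C$ agrees with $B$ in the first row, the first column and the diagonal blocks. Its Cholesky factor lies in the pattern of $B$. Forward and backward substitution give (6). □

Now let $x=(w,y,u)$, where $w,y\in\mathcal R$ and $u\in\mathcal R^m$. The subscripts $w,y,u$ denote the corresponding components of a vector. Consider

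$$F(w,y,u)=\tfrac12y^2+wy+\tfrac12w^2h(u)+\psi(u),\tag{7}$$

and define

$$G_j=\nabla^2h-\frac{2\nabla h\nabla h^T}{h-j}+\frac{2\nabla^2\psi}{w^2},\qquad j\in\{0,1\}.$$

**Lemma 5** *At a point where $w\ne0$, $h>1$ and $G_1\succ0$, the Hessian $B$ of (7) is positive definite and its IC(0) preconditioner exists. Furthermore,*

$$z_u=G_0^{-1}\left[\Big(1+\frac{2y}{hw}\Big)\nabla h-\frac{2\nabla\psi}{w^2}\right],\quad z_w=-w\Big(1+\frac{\nabla h^Tz_u}{h}\Big),\quad z_y=-y,\tag{8}$$

$$d^N_u=G_1^{-1}\left[\nabla h-\frac{2\nabla\psi}{w^2}\right],\quad d^N_w=-w\Big(1+\frac{\nabla h^Td^N_u}{h-1}\Big),\quad d^N_y=-y-w-d^N_w.\tag{9}$$

*The eigenvalues of $C^{-1}B$ belong to $\{1-\gamma,1,1+\gamma\}$, where $\gamma\ge0$ and*

$$\gamma^2=\frac{2\nabla h^TG_0^{-1}\nabla h}{h(h-1)}.\tag{10}$$

*Here the $(u,u)$ block of the pattern is taken to be full, as it is in both examples below.*

**Proof.** We have

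$$g=\begin{pmatrix}y+wh\\y+w\\\frac12w^2\nabla h+\nabla\psi\end{pmatrix},\qquad B=\begin{pmatrix}h&1&w\nabla h^T\\1&1&0\\w\nabla h&0&\frac12w^2\nabla^2h+\nabla^2\psi\end{pmatrix}.$$

Lemma 4 applies with $D_1=1-1/h$ and $D_2=w^2G_0/2$, because $G_0\succeq G_1\succ0$. Formula (6) becomes (8).

Next write $F=\frac12(y+w)^2+\frac12w^2(h-1)+\psi$. In the variables $(w,y+w,u)$ the second variable decouples, and elimination of $w$ leaves the Schur complement $w^2G_1/2$. This proves $B\succ0$ and gives (9).

Finally, with $f=w\nabla h/h$,

$$L^{-1}BL^{-T}=\begin{pmatrix}h&0&0\\0&D_1&-f^T\\0&-f&D_2\end{pmatrix}.$$

The eigenvalues of $C^{-1}B$ different from one are therefore $1\pm(f^TD_2^{-1}f/D_1)^{1/2}$, which gives (10). □

We can now state the main example.

**Theorem 4** *Let $a\ge20$ and*

$$F(w,y,u)=\tfrac12y^2+wy+\tfrac12w^2\big[a+(u^2-1)(u^2-2)\big],$$

*which is a nonnegative polynomial. Apply PSST with $\Delta_1=\overline\Delta=2$, any radius rule satisfying (1), and any shifts $0\le\tilde\lambda_i\le\lambda_i$. Start at any point with*

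$$0<w_1<\min\Big(\frac1{500a^2},\frac{1-\underline\rho}{3}\Big),\qquad0.9<y_1<1,\qquad0.95<u_1<1.05.$$

*Then, for every $i$, the matrix $B_i$ is positive definite, $\|d_i^N\|<\Delta_i$, the eigenvalues of $C_i^{-1}B_i$ lie in $[1-3/a,1+3/a]$, and $\rho_i>\underline\rho$. Moreover, $\rho_i\to1$. Nevertheless $\|g_i\|\ge0.85$ for all $i$, and the iterates approach a cycle of two nonstationary points.*

**Proof.** The function has the form (7) with $\psi=0$ and $h=a+u^4-3u^2+2\ge a-1/4$, so $F\ge0$.

(a) We first examine one step with $\Delta=2$ from a point of the set

$$\Omega=\{0<w<1/(500a^2),\ \ 0.85\le y\le1,\ \ 0.9\le|u|\le1.1\}.$$

On this set,

$$|h-a|\le\tfrac14,\qquad uh'<0,\qquad1\le|h'|\le\tfrac52,\qquad3.72\le h''\le9.$$

Since $2h'^2/(h-1)\le2/3$, we get $3\le G_1\le G_0\le9$. Thus Lemma 5 applies, and

$$\gamma^2\le\frac{12.5}{3(a-5/4)^2}\le\frac9{a^2}.$$

By (9), $|d^N_u|\le5/6$, $|d^N_w|\le2w$ and $|d^N_y|\le1+w$. Hence $\|d^N\|<2$ and $\tilde\lambda=\lambda=0$.

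By (8), $z_u$ has the sign of $h'$, and

$$\frac1{6aw}\le|z_u|\le\frac{0.09}{w},\qquad|z_w|\le1,\qquad|z_y|\le1.$$

It follows that $20w\le t\le12aw<0.002$. Lemma 3, with $e$ the unit vector of the variable $y$, gives

$$d=tz,\qquad-Q(d)\ge ty^2/2\ge7w.\tag{11}$$

(b) Write $x+d=(w^+,y^+,u^+)$. By (8),

$$d_y=-ty,\qquad d_w=-w\big(t+|h'||d_u|/h\big).$$

As $|h'||d_u|/h<0.26$, we have $-w/2<d_w<0$. Since $\|d\|=2$,

$$0\le2-|d_u|\le|d_y|+|d_w|\le13aw<0.01.$$

In particular $|h'||d_u|/h\ge1/a$. The sign of $d_u$ is opposite to that of $u$, so $uu^+<0$ and $|u^+|=|d_u|-|u|$. Altogether,

$$\frac w2<w^+\le\Big(1-\frac1a\Big)w,\qquad0<y-y^+\le12aw,\qquad\big||u^+|-1\big|\le\big||u|-1\big|+13aw.\tag{12}$$

The error of the model equals

$$F(x+d)-F(x)-Q(d)=\tfrac12(w^+)^2\big[h(u^+)-h(u)\big]-\tfrac12w^2h'd_u-wh'd_wd_u-\tfrac14w^2h''d_u^2.$$

If $x+d\in\Omega$, its absolute value is at most $(\frac14+\frac52+\frac52+9)w^2<15w^2$. By (11),

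$$|\rho-1|\le3w.\tag{13}$$

(c) Suppose that $x_1,\dots,x_i\in\Omega$, that the first $i-1$ steps were accepted, and that $\Delta_1=\dots=\Delta_i=2$. By (12),

$$13a\sum_{j\le i}w_j\le13a^2w_1<0.05.$$

The choice of $x_1$ and (12) then show that $x_i+d_i\in\Omega$. By (13), $\rho_i\ge1-3w_1>\underline\rho$. The step is accepted, and (1) forces $\Delta_{i+1}=2$. This completes the induction.

Now $w_i\to0$ geometrically, so $\rho_i\to1$, while $\|g_i\|\ge y_i\ge0.85$. The sequence $y_i$ converges. The steps in $u$ alternate in sign and have lengths $2-O(w_i)$, so $u_{2i}$ and $u_{2i+1}$ converge to limits at distance two. □

Three variables are the fewest for which these properties can hold. For $n\le2$, IC(0) is a complete factorization. With $B\succ0$ and $\tilde\lambda=\lambda$, the first CG step then solves the trust-region subproblem exactly, and the classical convergence theory [3] excludes such a cycle.

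The sextic is constant along the lines on which $w=0$ and $y$ is fixed, so it is not coercive. To obtain a coercive polynomial, we replace the two-point cycle by a square. An error along one side is then corrected by the step along the next side.

**Theorem 5** *There is a coercive polynomial in four variables with the following property. Apply PSST with $\Delta_1=\overline\Delta=2$, any radius rule satisfying (1), and any shifts $0\le\tilde\lambda_i\le\lambda_i$. For all starting points in a nonempty open set depending only on $\underline\rho$, we have*

$$B_i\succ0,\qquad\|d_i^N\|<\Delta_i,\qquad\rho_i>\underline\rho,\qquad\|g_i\|\ge\tfrac12$$

*for every $i$, and the iterates approach a cycle of four nonstationary points.*

**Proof.** (a) Let $p_0,\dots,p_3\in\mathcal R^2$ be consecutive vertices of a square of side two, with indices taken modulo four. Put $\nu_j=(p_{j+1}-p_j)/2$. Near $p_j$ we use the orthonormal coordinates given by $u=p_j+\sigma\nu_j+\tau\nu_{j+1}$.

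Choose a polynomial $h\ge2$ whose Taylor polynomial of degree three at each vertex is

$$20+\sigma+\tfrac12(\sigma^2+\tau^2)+\tfrac34\sigma\tau^2.$$

To obtain it, prescribe the corresponding Taylor polynomials of $\sqrt{h-2}$ at the four vertices, take a Hermite interpolating polynomial $P$, and put $h=2+P^2$. Let

$$\psi(u)=\prod_{j=0}^3\|u-p_j\|^6.$$

The function (7) is at least $\frac12(y+w)^2+\frac12w^2+\psi(u)$, so it is coercive.

(b) Consider a point of the open set

$$W_j=\{0<w<w_0,\ \ \tfrac12<y<1,\ \ 4|\sigma|+|\tau|<w\},$$

where $w_0$ is small. All estimates below are uniform on these sets. We have $\nabla\psi=O(w^5)$ and $\nabla^2\psi=O(w^4)$. In the local coordinates,

$$\nabla h=\begin{pmatrix}1+\sigma\\\tau\end{pmatrix}+O(w^2),\qquad\nabla^2h=\begin{pmatrix}1&\frac32\tau\\\frac32\tau&1+\frac32\sigma\end{pmatrix}+O(w^2).$$

Hence $G_0=\mathrm{diag}(9/10,1)+O(w)$ and $G_1=\mathrm{diag}(17/19,1)+O(w)$. Lemma 5 gives $B\succ0$ and

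$$\gamma^2=\frac1{171}+O(w),\qquad\|d^N\|^2=y^2+\Big(\frac{19}{17}\Big)^2+O(w)<4.$$

Thus $\tilde\lambda=0$.

By the Sherman-Morrison formula, $(\nabla^2h-2\nabla h\nabla h^T/h)^{-1}\nabla h$ is a positive multiple of

$$(\nabla^2h)^{-1}\nabla h=(1+\sigma,\,-\tau/2)^T+O(w^2).$$

Formula (8) therefore shows that $z_u/\|z_u\|=(1,-\tau/2)^T+O(w^2)$. It also shows that $\|z_u\|$ lies between two positive multiples of $1/w$, while $z_w$ and $z_y$ are bounded. Lemma 3 applies. It bounds $-Q(d)$ below by a positive multiple of $w$ and gives

$$d_u=(2,-\tau)^T+O(w^2),\qquad w^+=\tfrac9{10}w+O(w^2),\qquad0<y-y^+=O(w).$$

(c) Consequently $u^+=p_{j+1}+\sigma\nu_j+O(w^2)$. Since $\nu_{j+2}=-\nu_j$, its coordinates at $p_{j+1}$ are $\sigma^+=O(w^2)$ and $\tau^+=-\sigma+O(w^2)$. For small $w_0$,

$$4|\sigma^+|+|\tau^+|\le\tfrac14w+O(w^2)<w^+\le0.95w.$$

The function $\frac12w^2h+\psi$ is $O(w^2)$ at $x+d$. Its second-order Taylor polynomial at $x$, evaluated at $x+d$, is also $O(w^2)$. The rest of $F$ is quadratic, so $\rho=1+O(w)$.

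Start in $W_0$ with $y_1>3/4$ and $w_1$ sufficiently small. The total decrease of $y$ is $O(w_1)$. By induction, all steps have $\rho_i>\underline\rho$, the radius stays equal to two, and the iterates visit $W_0,W_1,W_2,W_3$ cyclically. Finally, $w_i\to0$, the sequence $y_i$ converges, and $\|g_i\|\ge y_i>1/2$. □

## 4 Failure on convex functions

By Theorem 2, a coercive function cannot cause failure if it is both convex and polynomial. Theorem 5 shows that convexity cannot be omitted. We now show that convexity and infinite differentiability together are not sufficient either.

The construction works for any prescribed nondecreasing bounded sequence of radii. It therefore covers the usual choice $\Delta_{i+1}=\min(2\Delta_i,\overline\Delta)$ after very successful boundary steps, with any initial radius.

**Theorem 6** *Let $0<\varepsilon<1-\underline\rho$ and $0<\Delta_1\le\Delta_2\le\dots\le\overline\Delta$. In each of the two cases below there are a coercive convex function $F\in C^\infty(\mathcal R^n)$, with $\|\nabla^2F\|\le1+\varepsilon$ everywhere, and a nonempty open set of starting points for which PSST with these radii satisfies*

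$$B_i\succ0,\qquad\|d_i\|=\Delta_i,\qquad|\rho_i-1|\le\varepsilon,\qquad\|g_i\|\ge(1-\varepsilon)\Delta_1\qquad\text{for all }i.$$

*(i) $n=4$, with arbitrary shifts $0\le\tilde\lambda_i\le\lambda_i$. In this case $\|d_i^N\|<\Delta_i$, and the eigenvalues of $C_i^{-1}B_i$ lie in $[1-\varepsilon,1+\varepsilon]$.*

*(ii) $n\ge2$ is arbitrary, and the shifts are obtained from $k\le n-1$ Lanczos steps. In this case IC(0) is a complete factorization and $C_i=B_i$.*

**Proof.** (a) *The quadratic part.* Write $x=(v,u)$, where $v=(w,y)\in\mathcal R^{n-1}$ and $w,u\in\mathcal R$. Let

$$q(v)=\tfrac12(v-v^*)^TA(v-v^*).$$

In case (i), take

$$A=\begin{pmatrix}1&b&b\\b&1&0\\b&0&1\end{pmatrix},\qquad v^*=-r\begin{pmatrix}0\\1\\1\end{pmatrix},\qquad b=\frac\varepsilon8,\qquad c=\frac{b^2}{1-b^2}.$$

In case (ii), let $A$ be diagonal, with $A_{11}=1$ and distinct entries in $[1-\varepsilon/4,1]$. Put $v^*=-r(1,\dots,1)^T$ and $c=1$.

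In both cases $\|A-I\|\le\varepsilon/4$. We choose $r>0$ so that $\|v^*\|=(1-\varepsilon/2)\Delta_1$.

(b) *The function.* Put $\xi_1=0$. Let $\xi_{i+1}=\xi_i-\Delta_i$ if $\xi_i>0$, and $\xi_{i+1}=\xi_i+\Delta_i$ otherwise. Then $|\xi_i|\le\overline\Delta$. For a large integer $N$, define

$$s_i=2^{-N-i},\qquad\eta_i=e^{-1/s_i},\qquad\mu_i=2c(\xi_{i+1}-\xi_i).$$

Let $X=\overline\Delta+1$, and choose three $C^\infty$ functions of one variable:

- $\varphi$ equals one on $[0.9,1.1]$ and vanishes outside $[0.8,1.2]$.
- $\theta$ equals one for $|u|\le X+1$ and vanishes for $|u|\ge X+2$.
- $\Psi$ vanishes for $|u|\le X$, satisfies $0\le\Psi''\le1$, and has $\Psi''=1$ for $|u|\ge X+1$.

Set

$$R(w,u)=\sum_{i\ge1}\eta_i\,\varphi(w/s_i)^2\Big[\tfrac12(u-\xi_i)^2+\mu_i(u-\xi_i)\ln(w/s_i)\Big],$$

$$F(v,u)=q(v)+\Psi(u)+\theta(u)R(w,u).$$

The terms of $R$ are understood to be zero for $w\le0$, and their supports are disjoint.

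For $|u|\le X+2$, each derivative of order $m$ of the $i$-th term is $O(\eta_is_i^{-m})$. These bounds are summable for every $m$. Hence $\theta R$ is infinitely differentiable with compact support, and its $C^2$ norm tends to zero as $N\to\infty$. For large $N$, it follows that $F$ is coercive, $\|\nabla^2F\|\le1+\varepsilon$, and $\nabla^2F\succ0$ where $|u|\ge X+1$.

For $|u|\le X+1$, we have $\nabla^2F\succeq\mathrm{diag}(\frac34I,0)+\nabla^2R$. On the support of the $i$-th term,

$$R_{uu}=\eta_i\varphi(w/s_i)^2,\qquad|R_{wu}|=|\varphi(w/s_i)|\,O(\eta_i/s_i),\qquad R_{ww}=O(\eta_i/s_i^2).$$

For large $N$ this gives $R_{ww}\ge-1/4$ and $R_{wu}^2\le R_{uu}/2$. Outside these supports $\nabla^2R=0$. Thus $\nabla^2F\succeq0$ everywhere.

(c) *The preconditioner.* For small $\delta\in(0,0.05]$, consider the open sets

$$U_i(\delta)=\{w>0,\ \ |\ln(w/s_i)|<\delta,\ \ \|y\|<\delta,\ \ |u-\xi_i|<\delta\}.$$

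We choose $\delta$ first and $N$ afterwards. The constants in the estimates below do not depend on $i$, on large $N$, or on small $\delta$.

On $U_i(\delta)$ the number $\ell=e_1^TA(v-v^*)$ lies between two positive constants, and

$$g=\begin{pmatrix}A(v-v^*)+O(\eta_i/s_i)e_1\\\eta_i\,[u-\xi_i+\mu_i\ln(w/s_i)]\end{pmatrix},\qquad B=\begin{pmatrix}A+O(\eta_i/s_i^2)e_1e_1^T&(\eta_i\mu_i/w)e_1\\(\eta_i\mu_i/w)e_1^T&\eta_i\end{pmatrix}.\tag{14}$$

In particular,

$$\|g\|\ge\|Av^*\|-O(\delta+s_i)\ge(1-\varepsilon)\Delta_1.$$

Lemma 4 applies with scalar blocks, and the last pivot is $\eta_i(1+O(\eta_i/s_i^2))$. Multiply the last row and column of $B$ and of $C$ by $\eta_i^{-1/2}$. As $N\to\infty$, the resulting matrices tend uniformly to $\mathrm{diag}(A,1)$ and $\mathrm{diag}(C_A,1)$, where $C_A$ is IC(0) of $A$. Hence $B\succ0$.

In case (i), the eigenvalues of $C_A^{-1}A$ are $1$ and $1\pm c$, so those of $C^{-1}B$ lie in $[1-\varepsilon,1+\varepsilon]$. In case (ii), no fill arises and $C=B$.

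(d) *The shift.* In case (i), eliminate $d_u^N$ from the Newton equations given by (14). This yields

$$d_v^N=v^*-v+O(\eta_i/s_i^2),\qquad d_u^N=-(u-\xi_i)-\mu_i\ln(w/s_i)-\mu_i\,d_w^N/w.$$

The first component of $v^*$ is zero, so $d_u^N=\mu_i+O(\delta+s_i)$. Since $|\mu_i|=2c\Delta_i\le\varepsilon\Delta_i/4$,

$$\|d^N\|\le(1-\varepsilon/4)\Delta_i+O(\delta+s_i)<\Delta_i.$$

Therefore $\tilde\lambda=\lambda=0$.

In case (ii), $g$ and $B$ differ by $O(\delta+s_i)$ from $\bar g=(-Av^*,0)$ and $\hat B=\mathrm{diag}(A,0)$. By the Vandermonde determinant, the vectors $\bar g,\hat B\bar g,\dots,\hat B^{n-2}\bar g$ are independent and span $\mathcal R^{n-1}\times\{0\}$. On this space the corresponding model is strictly convex, and its minimizer $(v^*,0)$ has norm less than $\Delta_1$. Independence, strict convexity on the Krylov space and the strict norm inequality all persist under small perturbations. Thus the shift vanishes for $k=n-1$, and by Theorem 1 it vanishes for every smaller $k$.

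(e) *The step.* From (6) and (14),

$$z_u=\mu_i\ell/w+O(1),\qquad z_y=O(1),\qquad z_w=-c\ell+O(s_i).\tag{15}$$

To verify the last formula, note that $z_u$ contributes only $O(\eta_i/s_i^2)$ to $z_w$. In case (ii) this gives $z_w=-\ell+O(s_i)$. In case (i), the two $y$-components of $g$ satisfy $b(g^{(1)}+g^{(2)})=\ell+O(s_i)$. Hence

$$z_w=-\ell+\frac{\ell-2b^2\ell}{1-b^2}+O(s_i)=-c\ell+O(s_i).$$

By (15),

$$t=\frac{w}{2c\ell}\big(1+O(s_i)\big).$$

Lemma 3 applies with $e=e_1$. It bounds $-Q(d)$ below by a positive multiple of $s_i$ and gives

$$d_w=-w/2+O(s_i^2),\qquad d_y=O(s_i),\qquad d_u=\xi_{i+1}-\xi_i+O(s_i).$$

Consequently

$$\ln\frac{w^+}{s_{i+1}}=\ln\frac w{s_i}+O(s_i),\qquad y^+=y+O(s_i),\qquad u^+-\xi_{i+1}=u-\xi_i+O(s_i).\tag{16}$$

If $x+d\in U_{i+1}(\delta)$, then $\Psi$ vanishes near both $x$ and $x+d$. The error of the model then comes from $R$ alone and is $O(\eta_i/s_i^2)$. Thus $|\rho-1|=O(\eta_i/s_i^3)\le\varepsilon$, and the step is accepted.

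The errors in (16) sum to $O(2^{-N})$, which is less than $\delta/2$ for large $N$. By induction, $x_1\in U_1(\delta/2)$ implies $x_i\in U_i(\delta)$ for all $i$. This proves all the assertions. □

**Corollary 7** *In Theorem 1, boundedness of $\kappa(C_i)$ cannot be replaced by either of the following conditions, even for coercive convex $C^\infty$ functions and exact Hessians:*

- *$\tilde\lambda_i=\lambda_i$, and the eigenvalues of $C_i^{-1}(B_i+\tilde\lambda_iI)$ lie in a prescribed neighbourhood of one;*
- *$k=n-1$ and $C_i=B_i+\tilde\lambda_iI$.*

*Moreover, the bound in Theorem 2(a) cannot be replaced by $\alpha\overline B\,\overline\Delta$ with any constant $\alpha<1$.*

**Proof.** The first two assertions follow from the two cases of Theorem 6. For the last one, take $\Delta_i=\overline\Delta$ and $\overline B=1+\varepsilon$ there, with $(1-\varepsilon)/(1+\varepsilon)>\alpha$. □

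The restriction $k\le n-1$ in Theorem 6(ii) is optimal. If $k=n$, $B\succ0$ and the factorization is complete, Algorithm 1.1 returns the exact solution of the subproblem.

## 5 Conclusion

The Lanczos shift gives a guarantee that the unshifted method lacks. Under the assumptions of Theorem 2, and for any positive definite preconditioners, it prevents convergence to a nonstationary point and ensures convergence on coercive strictly convex functions. It does not prevent the iterates from making long steps that are almost tangent to a level set.

No improvement of the lower estimate of $\lambda$ can remove this failure, because the exact multiplier is zero in Theorems 4, 5 and 6(i). A shift rule that makes Step 3 globally convergent for all preconditioners must therefore sometimes violate $\tilde\lambda\le\lambda$. Corollary 3 shows that a lower bound equal to any small fixed multiple of $\|g\|$ is enough. The classical alternative is to compare the computed step with the Euclidean Cauchy step and keep the better one [3].

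The examples concern exact arithmetic and unmodified IC(0), and the polynomial ones start with $\Delta_1=\overline\Delta$. They are stable under perturbation of the starting point, but we do not claim stability under perturbation of $F$. In Theorem 4 every pivot is at least $4/5$ of the corresponding diagonal entry, so a test for small relative pivots would not detect the failure. A fixed positive lower bound on the pivots would eventually change the preconditioners, and the examples do not apply to such implementations.
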